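# Which negative functions are convex-concave ratios?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where the objective of a convex-concave fractional program is negative, it is minus a quotient of two positive concave functions. We ask which functions on a bounded open convex set $\Omega\subseteq\mathbb R^n$ are such quotients. A theorem of the alternative gives an exact criterion, and up to a constant factor there is a metric one. Along every closed polygon, the logarithm of a quotient varies by at most twice the Funk length, and every positive function with this property lies within a factor $n+1$ of a quotient. Logarithms of quotients are $1$-Lipschitz for the Hilbert metric, and every $2/(n+1)$-Lipschitz function is at bounded distance from such a logarithm. The constants $n+1$ and $2/(n+1)$ are optimal for every polytope. The second can be raised to $1$ if and only if the Hilbert metric is Gromov hyperbolic, and otherwise it cannot exceed $2/3$.

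**Key Words.** Fractional programming, theorems of the alternative, DC functions, Funk metric, Hilbert metric, Gromov hyperbolicity

## 1 Introduction

The classical theory of minimizing a ratio $f/g$, with $f$ convex and $g$ positive and concave, assumes that $f$ is non-negative or that $g$ is affine (see [16]). Boţ, Hodrea and Wanka [4] dropped this assumption and characterized the implication

$$x\in X,\ h(x)\leqq 0\ \Rightarrow\ \frac{f(x)}{g(x)}\ge\lambda$$

for every real $\lambda$. For $\lambda<0$ their characterization comes from the duality theory for differences of convex (DC) functions, since the sublevel sets of $f/g$ need no longer be convex.

This raises the question of how much structure the objective retains at negative levels. On an open convex set $\Omega$ where $f<0$, the function $\psi=-f/g$ is a quotient of two positive concave functions. Which functions $\psi$ arise in this way?

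We answer this for bounded $\Omega\subseteq\mathbb R^n$ in terms of the Funk and Hilbert metrics

$$F(x,y)=\max_\ell\log\frac{\ell(x)}{\ell(y)},\qquad H(x,y)=F(x,y)+F(y,x),$$

where $\ell$ runs over the affine functions that are positive on $\Omega$. We obtain the following results.

1. A function $\psi>0$ is a quotient if and only if certain finite matrices have spectral radius at most one. Some positive power of $\psi$ is a quotient if and only if $\log\psi$ is DC uniformly on Hilbert balls.
2. For a quotient $\psi$, the variation of $\log \psi$ along a closed polygon is at most twice the Funk length of the polygon. Every positive function with this property is within a factor $n+1$ of a quotient. This factor is optimal for every polytope.
3. Call $L$ admissible if every $L$-Lipschitz function on $(\Omega,H)$ is at bounded distance from the logarithm of a quotient. Then $2/(n+1)$ is always admissible, and for a polytope no larger number is. If $(\Omega,H)$ is Gromov hyperbolic, the largest admissible number is $1$. Otherwise no number above $2/3$ is admissible.

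We have not found this question in the literature, but several results are close to it. Quotients are DC by the work of Hartman [7]; see [8] for related questions in Banach spaces. Their logarithms are $1$-Lipschitz for $H$, because order-preserving homogeneous maps are nonexpansive in the Hilbert metric [10]. Our results determine when the converse holds up to a bounded error. For a single function of one variable, Peetre's lemma describes the functions within a constant factor of a concave one (see [2, Section 5.4]). Pal and Wong [13] characterize the logarithmic supergradients of a single positive concave function by a cycle condition. Our condition concerns the values of a quotient whose numerator and denominator are both unknown. Other descriptions of Gromov hyperbolic Hilbert geometries are due to Benoist [1] and to Colbois, Vernicos and Verovic [5].

Section 2 collects the tools. Exact representations are treated in Section 3, representations up to a factor in Section 4, and Lipschitz functions in Section 5. In Section 6 we compute the optimal constants for several classes of sets.

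## 2 Notations and preliminaries

Let $\Omega\subseteq\mathbb R^n$, $n\ge1$, be nonempty, bounded, open and convex, and fix $o\in\Omega$. We identify $\Omega$ with the section $\Omega\times\{1\}$ of the open cone

$$K=\{t(x,1):t>0,\ x\in\Omega\}\subseteq\mathbb R^{n+1}.$$

Let $K^*$ be the cone of linear functionals that are non-negative on $K$. Its nonzero elements correspond to the positive affine functions on $\Omega$. We write $x\preceq y$ if $y-x\in\overline K$, and $\leqq$ for the componentwise order of vectors. For a vector $p$, we denote its largest coordinate by $\max(p)$ and put $\operatorname{osc}(p)=\max(p)+\max(-p)$. The standard unit vectors are $e_1,e_2,\dots$.

For $x\in\overline K$ and $y\in K$ let

$$M(x,y)=\min\{t\ge0:x\preceq ty\}=\max_{\ell\in K^*\setminus\{0\}}\frac{\ell(x)}{\ell(y)} .$$

On $K\times K$ put $F=\log M$ and $H(x,y)=F(x,y)+F(y,x)$. We use the following standard facts (see [10], [14]). The function $F$ satisfies the triangle inequality, is non-negative on $\Omega\times\Omega$, and obeys $F(sx,ty)=F(x,y)+\log(s/t)$. The function $H$ depends only on the rays of its arguments. On $\Omega$ it is a metric that induces the usual topology, has convex balls and is additive along segments. Some authors call $H/2$ the Hilbert metric.

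A *closed polygon* with $k$ sides is a sequence $\gamma=(x_0,\dots,x_k)$ with $x_k=x_0$. Its Funk length and the variation of a function $w$ along it are

$$F(\gamma)=\sum_{i=1}^kF(x_{i-1},x_i),\qquad \operatorname{var}(w,\gamma)=\sum_{i=1}^k|w(x_{i-1})-w(x_i)| .$$

Multiplying vertices by positive numbers does not change $F(\gamma)$.

We call $A:K\to(0,\infty)$ *monotone* if

$$\log A(x)-\log A(y)\le F(x,y)\qquad\text{for all }x,y\in K. \tag{1}$$

Such a function is positively homogeneous of degree one. Positive concave functions on $\Omega$ are always extended to $K$ homogeneously of degree one. They are then infima of nonzero elements of $K^*$, so they are monotone and superadditive.

The next two lemmas are the classical constructions of Rockafellar [15, Theorem 24.8] and McShane [11].

**Lemma 2.1** Let $E$ be a nonempty set and let $c:E\times E\to\mathbb R$ satisfy $\sum_{i=1}^k c(x_{i-1},x_i)\ge0$ whenever $x_k=x_0$. Then there is $\phi:E\to\mathbb R$ with $\phi(x)-\phi(y)\le c(x,y)$ for all $x,y\in E$.

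**Proof.** Fix $z\in E$ and let $\phi(x)$ be the infimum of $\sum_i c(x_{i-1},x_i)$ over all finite sequences from $x$ to $z$. Closing such a sequence gives $\phi(x)\ge-c(z,x)$. Prefixing one step gives $\phi(x)\le c(x,y)+\phi(y)$. $\square$

**Lemma 2.2** Let $\emptyset\ne E\subseteq K$ and $C\ge0$, and let $a:E\to\mathbb R$ satisfy $a(x)-a(y)\le F(x,y)+C$ on $E$. Then there is a monotone $A$ with $a-C\le\log A\le a$ on $E$.

**Proof.** Put $\log A(x)=\inf_{y\in E}\{a(y)+F(x,y)\}$. For fixed $z\in E$, every term is at least $a(z)-C-F(z,x)$, so the infimum is finite. The triangle inequality gives (1). For $x\in E$, the choices $z=x$ and $y=x$ give the two bounds. $\square$

**Definition 2.1** Let $V:K\to(0,\infty)$ be continuously differentiable and homogeneous of degree one, and let $\beta_s$ be the differential of $\log V$ at $s$. We call $V$ *central with parameter* $\nu>0$ if

$$\nu\,\beta_s(x)\ge M(x,s)\qquad\text{for all }s\in K,\ x\in\overline K. \tag{2}$$

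In this case $\beta_s\in K^*$. Euler's identity gives $\beta_s(s)=1$, and hence $\nu\ge1$.

**Lemma 2.3** There is a central function with parameter $n+1$.

**Proof.** Let $\chi(s)=\int_{K^*}e^{-\ell(s)}\,d\ell$ be the characteristic function of $K$ (see [17]). It is smooth and homogeneous of degree $-(n+1)$. For $V=\chi^{-1/(n+1)}$ we have

$$\beta_s=\frac1{(n+1)\chi(s)}\int_{K^*}\ell\,e^{-\ell(s)}\,d\ell .$$

Integration along rays shows that $\beta_s$ is the centroid of the $n$-dimensional convex body $\{\ell\in K^*:\ell(s)=1\}$. By Minkowski's inequality for the centroid [3, §34], the maximum of a non-negative affine function on such a body is at most $n+1$ times its value at the centroid. Applied to $\ell\mapsto\ell(x)$, this is (2). $\square$

Part (a) of the next lemma is a version of Peetre's lemma in several variables.

**Lemma 2.4** Let $V$ be central with parameter $\nu$.

(a) For every monotone $A$ there is a positive concave $u$ with $A\le u\le\nu A$.

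(b) For all $x,y\in K$,

$$\log V(x)-\log V(y)\le F(x,y)-\frac1\nu H(x,y). \tag{3}$$

**Proof.** (a) Let $u(x)=\inf_{s\in K}\nu A(s)\beta_s(x)$. By (2) and (1), every term is at least $A(x)$. The choice $s=x$ gives $u(x)\le\nu A(x)$.

(b) Both sides change by the same amount when $x$ is rescaled, so we may assume $F(x,y)=0$. Then $d=y-x\in\overline K$, and some $\ell\in K^*\setminus\{0\}$ satisfies $\log(\ell(y)/\ell(x))=H(x,y)$. For $s_t=x+td$, inequality (2) gives

$$\frac{d}{dt}\log V(s_t)=\beta_{s_t}(d)\ge\frac{\ell(d)}{\nu\,\ell(s_t)}=\frac1\nu\frac d{dt}\log\ell(s_t).$$

Integrating over $[0,1]$ proves (3). $\square$

### General framework

Consider the problem of [4],

$$(P)\qquad\inf_{x\in X,\ h(x)\leqq0}\frac{f(x)}{g(x)},$$

where $X$, $f$ and $h$ are convex and $g$ is concave and positive on the feasible set. If its optimal value is negative, the feasible points with $f<0$ form a nonempty convex set. When this set is bounded and is not a point, its relative interior serves as $\Omega$, and $u=-f$ and $g$ are positive and concave there. Conversely, every such pair on $\Omega$ defines an instance of $(P)$ with $X=\Omega$ and $h=0$.

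**Definition 2.2** A *quotient* is a function $u/g$ with $u$ and $g$ positive and concave on $\Omega$. A function $\psi$ is *within a factor $c$* of $u/g$ if $\psi/c\le u/g\le c\psi$.

Functions denoted by $\psi$ or $w$ are extended to $K$ as constants on rays. From now on we fix a central function $V$ with parameter $\nu$. One may always take $\nu=n+1$.

## 3 Exact representations

Given $x_1,\dots,x_N\in\Omega$, we call an $N\times N$ matrix $S$ with non-negative entries a *splitting* if $\sum_jS_{ij}x_j\preceq x_i$ for every $i$. The following theorem of the alternative rests on a fixed point argument familiar from nonlinear Perron–Frobenius theory [10].

**Theorem 3.1** For $\psi:\Omega\to(0,\infty)$, exactly one of the following holds:

(I) $\psi$ is a quotient;

(II) there are points $x_1,\dots,x_N\in\Omega$ and splittings $S_1,S_2$ such that $\Psi^{-1}S_1\Psi S_2$ has spectral radius greater than one, where $\Psi=\operatorname{diag}(\psi(x_1),\dots,\psi(x_N))$.

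**Proof.** Let $\psi=u/g$ and $z=(g(x_i))_i$. Superadditivity and monotonicity give $S_2z\leqq z$ and $S_1\Psi z\leqq\Psi z$ for all splittings. Hence $\Psi^{-1}S_1\Psi S_2z\leqq z$. Since $z$ is strictly positive, (II) fails.

Now suppose that (II) fails, and fix $x_1,\dots,x_N\in\Omega$. For $z\in\mathbb R^N_+\setminus\{0\}$ define

$$\hat z(x)=\max\Big\{\sum_j\sigma_jz_j:\ \sigma\in\mathbb R^N_+,\ \sum_j\sigma_jx_j\preceq x\Big\},\qquad x\in\Omega.$$

The maximum is taken over a compact set, since the constraint implies $\sum_j\sigma_j\le1$. The function $\hat z$ is positive and concave. The map $\mathcal E(z)=(\hat z(x_i))_i$ is continuous and satisfies $\mathcal E(z)\geqq z$. Moreover, $\mathcal E(z)=Sz$ for a splitting $S$ depending on $z$.

Brouwer's theorem on the unit simplex gives $z\ne0$ and $r>0$ with $\Psi^{-1}\mathcal E(\Psi\mathcal E(z))=rz$. The number $r$ is an eigenvalue of a matrix $\Psi^{-1}S_1\Psi S_2$, so $r\le1$. Thus

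$$z\leqq\mathcal E(z)\leqq\Psi^{-1}\mathcal E(\Psi\mathcal E(z))\leqq z .$$

It follows that $\mathcal E(z)=z$ and $\mathcal E(\Psi z)=\Psi z$. Therefore $g=\hat z$ and $u=\widehat{\Psi z}$ satisfy $u=\psi g$ at $x_1,\dots,x_N$.

By (1) and Tychonoff's theorem, the pairs of positive concave functions with $g(o)=1$ and $u(o)=\psi(o)$ form a compact set for pointwise convergence. Each condition $u(x)=\psi(x)g(x)$ defines a closed subset. Including $o$ among the points above and rescaling, we see that finitely many of these subsets always intersect. Hence all of them do, and (I) holds. $\square$

If powers of $\psi$ are allowed, the criterion becomes local.

**Definition 3.1** A function $w:\Omega\to\mathbb R$ is *uniformly DC* if for every $R>0$ there is $C$ with the following property. On every open Hilbert ball $B(s,R)$ one has $w-w(s)=p_s-q_s$, where $p_s,q_s$ are convex and $|p_s|,|q_s|\le C$.

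**Theorem 3.2** For $w:\Omega\to\mathbb R$ the following are equivalent:

(i) $e^{\varepsilon w}$ is a quotient for some $\varepsilon>0$;

(ii) $e^{\varepsilon w}$ is a quotient for all sufficiently small $\varepsilon>0$;

(iii) $w$ is uniformly DC.

**Proof.** Clearly (ii) implies (i).

"(i) $\Rightarrow$ (iii)" If $e^{\varepsilon w}=u/g$, take $p_s=-\varepsilon^{-1}\log(g/g(s))$ and $q_s=-\varepsilon^{-1}\log(u/u(s))$. These functions are convex, and by (1) their absolute values are at most $R/\varepsilon$ on $B(s,R)$.

"(iii) $\Rightarrow$ (ii)" Let $R_0=\nu\log(4\nu)$ and $R=R_0+2$, and take $C,p_s,q_s$ as in Definition 3.1. On the box $Q=[e^{-R},e^R]\times[-C,C]^2$ consider

$$G(l,p,q)=l-\eta\,(l^2+e^p+e^q),$$

where $\eta>0$ is so small that $G\ge l/2$ on $Q$. The Hessian of $G$ is negative definite, and its partial derivatives in $p$ and $q$ are negative. By compactness, the same holds on $Q$ for $e^{\varepsilon(p-q)}G$ when $\varepsilon>0$ is small enough. Fix such an $\varepsilon$.

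For $s\in\Omega$, the map $(\beta_s,p_s,q_s)$ sends $B(s,R)$ into $Q$. Its first component is affine and the other two are convex. Hence both

$$g_s=V(s)\,G(\beta_s,p_s,q_s)\qquad\text{and}\qquad e^{\varepsilon w}g_s$$

are concave on $B(s,R)$. We have $g_s(s)\le V(s)$, while (2) and (3) give

$$g_s(x)\ge\frac{V(s)e^{F(x,s)}}{2\nu}\ge\frac{e^{H(x,s)/\nu}}{2\nu}\,V(x). \tag{4}$$

Put $g(x)=\inf\{g_s(x):s\in B(x,R)\}$. Then $V/(2\nu)\le g\le V$. If $H(x,s)\ge R_0$, then $g_s(x)\ge2V(x)$ by (4), so such $s$ do not affect the infimum. Consequently, for every $x_0\in\Omega$,

$$g=\inf\{g_s:s\in B(x_0,R_0+1)\}\qquad\text{on }B(x_0,1),$$

and all these $g_s$ are defined throughout $B(x_0,1)$. Thus $g$ and $e^{\varepsilon w}g$ are locally concave, and therefore concave on $\Omega$. $\square$

## 4 Representations up to a constant factor

We say that $\psi>0$ satisfies the *cycle condition* on $E\subseteq\Omega$ if

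$$\operatorname{var}(\log\psi,\gamma)\le2F(\gamma)\qquad\text{for every closed polygon $\gamma$ with vertices in }E. \tag{5}$$

For polygons with two sides, (5) says that $\log\psi$ is $1$-Lipschitz for $H$.

**Theorem 4.1** Let $\emptyset\ne E\subseteq\Omega$ and $\psi:E\to(0,\infty)$. The following are equivalent:

(i) $\psi$ satisfies the cycle condition on $E$;

(ii) $\psi=A/B$ on $E$ for monotone functions $A$ and $B$.

In particular, every quotient satisfies the cycle condition. Conversely, if (i) holds, then on $E$ the function $\psi$ is within a factor $\nu$ of a quotient.

**Proof.** Let $w=\log\psi$.

"(i) $\Rightarrow$ (ii)" Lemma 2.1 applies to $c(x,y)=F(x,y)-\frac12|w(x)-w(y)|$ and yields a function $\phi$. Both $\phi+w/2$ and $\phi-w/2$ satisfy the hypothesis of Lemma 2.2 with $C=0$. They are therefore the restrictions of $\log A$ and $\log B$ for monotone $A$ and $B$.

"(ii) $\Rightarrow$ (i)" For $x,y\in E$ put $a=\log(A(x)/A(y))$ and $b=\log(B(x)/B(y))$. Then

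$$|w(x)-w(y)|=|a-b|=2\max\{a,b\}-a-b\le2F(x,y)-a-b .$$

Along a closed polygon the terms $a$ and $b$ each sum to zero, which gives (5).

Finally, Lemma 2.4(a) provides concave $u,g$ with $A\le u\le\nu A$ and $B\le g\le\nu B$. Then $\psi/\nu\le u/g\le\nu\psi$ on $E$. $\square$

For the problem $(P)$, this tells us how far apart the objective values on two prescribed sets can be.

**Corollary 4.2** Let $E_1,E_2\subseteq\Omega$ be nonempty and disjoint, and let $\lambda_1<\lambda_2<0$. Let $\kappa$ be the infimum of $F(\gamma)/k$ over all $k\ge1$ and all closed polygons with $2k$ sides whose vertices alternate between $E_1$ and $E_2$. Consider the system

$$\frac fg\le\lambda_1\ \text{ on }E_1,\qquad\frac fg\ge\lambda_2\ \text{ on }E_2,$$

whose unknowns are a negative convex $f$ and a positive concave $g$ on $\Omega$. It has no solution if $\lambda_1/\lambda_2>e^\kappa$, and it has a solution if $\lambda_1/\lambda_2\le e^\kappa/\nu^2$.

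**Proof.** For a solution and an alternating polygon, (5) gives $2k\log(\lambda_1/\lambda_2)\le2F(\gamma)$. This proves the first claim.

For the second, let $\psi=e^\kappa$ on $E_1$ and $\psi=1$ on $E_2$. A closed polygon in $E_1\cup E_2$ that changes sets $2k>0$ times can be reduced to an alternating one with $2k$ sides by deleting vertices. This does not increase its Funk length, so $\psi$ satisfies (5). Take $u/g$ from Theorem 4.1 and put $f=\lambda_2u/\nu$. $\square$

Our lower bounds depend on how large an orthant the cone $K$ can imitate. Simplices in projective limits of $\Omega$ play a similar role in [1].

**Definition 4.1** The *index* $\rho$ of $\Omega$ is the largest integer such that for every $\varepsilon>0$ there are $y_1,\dots,y_\rho\in\overline K$ and $\ell_1,\dots,\ell_\rho\in K^*$ with

$$\ell_i(y_i)=1,\qquad\ell_i(y_j)\le\varepsilon\quad(i\ne j).$$

The matrix $(\ell_i(y_j))$ is invertible for small $\varepsilon$, so $\rho\le n+1$. Two parallel supporting hyperplanes of $\Omega$ and points of contact show that $\rho\ge2$.

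**Lemma 4.3** Let $Z\subseteq\mathbb R^\rho$ be finite and let $\eta>0$. There are $y_1,\dots,y_\rho\in K$ such that $\xi(p)=\sum_je^{p_j}y_j$ satisfies, for all $p,q\in Z$,

$$\max(p-q)-\eta\le F(\xi(p),\xi(q))\le\max(p-q).$$

In particular, $\operatorname{osc}(p-q)-2\eta\le H(\xi(p),\xi(q))\le\operatorname{osc}(p-q)$.

**Proof.** After adding a small multiple of $o$ to each $y_j$ and renormalizing, we may take the vectors of Definition 4.1 in $K$. The upper bound follows from $\xi(p)\preceq e^{\max(p-q)}\xi(q)$. For small $\varepsilon$ we have $e^{p_i}\le\ell_i(\xi(p))\le e^{p_i+\eta}$ for all $p\in Z$ and all $i$. This gives the lower bound. $\square$

**Theorem 4.4** Suppose that every function satisfying the cycle condition on $\Omega$ is within a factor $c$ of a quotient. Then $c\ge\rho$.

**Proof.** Let $\Gamma$ be the set of all $k\in\mathbb Z^\rho$ with coordinate sum $0$ or $1$. Call these vertices even and odd, respectively. Join each even $k$ to $k+e_1,\dots,k+e_\rho$, so that every vertex has $\rho$ neighbours. The set

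$$\Gamma_N=\{k\in\Gamma:|k_i|\le N\text{ for }i<\rho\}$$

has $2(2N+1)^{\rho-1}$ elements, and all their neighbours lie in $\Gamma_{N+1}$.

Fix $N\ge1$ and $T>\eta>0$, and put $T'=T-\eta$. With indices modulo $\rho$, define

$$p(k)=T\sum_{i=1}^\rho k_i(e_i-e_{i+1}).$$

The equality $p(k)=p(k')$ forces $k-k'$ to be an integer multiple of $(1,\dots,1)$. As $\rho\ge2$, the map $p$ is injective on $\Gamma$. For $k\ne k'$ in $\Gamma$, the vector $p(k)-p(k')$ is thus a nonzero element of $T\mathbb Z^\rho$ with coordinate sum zero, so its largest coordinate is at least $T$.

Apply Lemma 4.3 to $p(\Gamma_{N+1})$ and write $x_k=\xi(p(k))$. Then $F(x_k,x_{k'})\ge T'$ for distinct $k,k'\in\Gamma_{N+1}$. By Lemma 2.2, every function on these points with values in $\{0,T'\}$ extends to the logarithm of a monotone function. Choose $A$ and $B$ so that $(\log A,\log B)$ equals $(0,T')$ at the even points and $(T',0)$ at the odd points. By Theorem 4.1, $A/B$ satisfies the cycle condition on $\Omega$, so it is within a factor $c$ of a quotient $u/g$. This means that

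$$u(x_k)\le ce^{-T'}g(x_k)\quad(k\text{ even}),\qquad g(x_k)\le ce^{-T'}u(x_k)\quad(k\text{ odd}). \tag{6}$$

Adding the coefficients of each $y_j$ shows that, for $k\in\Gamma_N$,

$$\sum_{k'\sim k}x_{k'}=\Lambda x_k,\qquad\Lambda=e^T+e^{-T}+\rho-2,$$

where the sum runs over the neighbours of $k$. Let $z_k=g(x_k)$ for even $k$ and $z_k=u(x_k)$ for odd $k$. We use the superadditivity of $u$ at even vertices and that of $g$ at odd vertices. Together with (6), this yields

$$\sum_{k'\sim k}\frac{z_{k'}}{z_k}\le c\Lambda e^{-T'}\qquad(k\in\Gamma_N).$$

Now sum over $\Gamma_N$. Each edge with both ends in $\Gamma_N$ contributes $z_k/z_{k'}+z_{k'}/z_k\ge2$, and there are at least $\rho|\Gamma_{N-1}|/2$ such edges. Hence

$$c\Lambda e^{-T'}\ge\rho\left(\frac{2N-1}{2N+1}\right)^{\rho-1}.$$

Letting $N\to\infty$, $\eta\to0$ and $T\to\infty$ gives $c\ge\rho$. $\square$

## 5 The Lipschitz case

We now ask when it is enough to compare the values of a function at two points.

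**Definition 5.1** A number $L\ge0$ is *admissible* if for every $L$-Lipschitz function $w$ on $(\Omega,H)$ there is a quotient $u/g$ such that $w-\log(u/g)$ is bounded.

The bound may depend on $w$. The next lemma provides the uniformity that we need.

**Lemma 5.1** If $L$ is admissible, there is $C$ such that

$$\operatorname{var}(w,\gamma)\le2F(\gamma)+Ck \tag{7}$$

for every $L$-Lipschitz $w$, every $k$ and every closed polygon $\gamma$ with $k$ sides.

**Proof.** The set $\mathcal L$ of $L$-Lipschitz functions vanishing at $o$ is compact for pointwise convergence. For $j\in\mathbb N$, let $\mathcal L_j$ consist of those members that satisfy (7) with $C=j$ for all polygons. These sets are closed, and by admissibility and Theorem 4.1 they cover $\mathcal L$. By Baire's theorem, some $\mathcal L_j$ has an interior point $w_0$. Hence there is a finite set $E\ni o$ such that every member of $\mathcal L$ agreeing with $w_0$ on $E$ lies in $\mathcal L_j$.

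Let $\delta=2L\max_{x\in E}H(x,o)$. For $w\in\mathcal L$, the function

$$w'=\max\{w-\delta,\min\{w_0,w+\delta\}\}$$

belongs to $\mathcal L$ and agrees with $w_0$ on $E$. Since $|w-w'|\le\delta$, inequality (7) holds for $w$ with $C=j+2\delta$. Adding a constant to $w$ does not affect (7). $\square$

**Theorem 5.2**

(a) If $w$ is $(2/\nu)$-Lipschitz on $(\Omega,H)$, then $e^w$ satisfies the cycle condition and is within a factor $\nu$ of a quotient. In particular, $2/(n+1)$ is admissible.

(b) Every admissible $L$ satisfies $L\le2/\rho$.

**Proof.** (a) By (3), the functions $Ve^{w/2}$ and $Ve^{-w/2}$ are monotone. Now apply Theorem 4.1.

(b) For $T>0$ put $p^0=0$ and, for $j=1,\dots,\rho$,

$$p^j=T(e_1+\dots+e_j),\qquad q^j=\tfrac12(p^{j-1}+p^j).$$

Apply Lemma 4.3 to these points with $\eta=1$. Let $\gamma$ be the image under $\xi$ of the closed polygon

$$(p^0,q^1,p^1,\dots,p^{\rho-1},q^\rho,p^0),$$

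which has $2\rho$ sides. No coordinate decreases along any side but the last, so $F\le0$ on these sides. On the last side $F\le T$. Thus $F(\gamma)\le T$.

The $j$-th coordinate of $q^j-p^i$ is $\pm T/2$, and the others lie in $T\mathbb Z$. Hence $\operatorname{osc}(q^j-p^i)\ge T/2$ for all $i,j$. The $L$-Lipschitz function $w=L\min_iH(\cdot,\xi(p^i))$ therefore vanishes at each $\xi(p^i)$ and is at least $L(T/2-2)$ at each $\xi(q^j)$. By (7),

$$2\rho L\,(T/2-2)\le2T+2\rho C.$$

Letting $T\to\infty$ gives $\rho L\le2$. $\square$

Recall from [6] that $(\Omega,H)$ is *Gromov hyperbolic* if there is $\delta$ such that, for all $x,y,z,z'\in\Omega$,

$$H(x,y)+H(z,z')\le\max\{H(x,z)+H(y,z'),\ H(x,z')+H(y,z)\}+\delta. \tag{8}$$

Let $\tau\in[0,\infty]$ be the supremum, over all closed polygons with three sides, of the difference between the Funk lengths of their two orientations.

**Theorem 5.3** The following are equivalent:

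(i) the number $1$ is admissible;

(ii) some $L>2/3$ is admissible;

(iii) $\rho=2$;

(iv) $\tau<\infty$;

(v) $(\Omega,H)$ is Gromov hyperbolic.

If these hold and $w$ is $1$-Lipschitz, then $e^w$ is within a factor $\nu e^{\tau/2}$ of a quotient.

**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 5.2(b).

"(iii) $\Rightarrow$ (iv)" Take $x_1,x_2,x_3\in\Omega$, read indices modulo $3$, and write $F_{ij}=F(x_i,x_j)$. Suppose that

$$\theta=(F_{12}+F_{23}+F_{31})-(F_{21}+F_{32}+F_{13})>0.$$

Choose $\ell_i\in K^*$ with $\ell_i(x_i)=1$ and $\ell_i(x_{i+1})=e^{-F_{i,i+1}}$, and put $c_{ij}=-\log\ell_i(x_j)$. By the definition of $F$,

$$c_{i,i+1}=F_{i,i+1},\qquad c_{i,i+2}\ge F_{i,i+1}-F_{i+2,i+1}.$$

Thus the sum of the $c_{ij}$ along either cycle of length three is at least $\theta$. The same is true for cycles of length two. Indeed, $F_{31}\le F_{32}+F_{21}$ gives

$$c_{12}+c_{21}\ge F_{12}+F_{23}-F_{13}\ge\theta,$$

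and the other two cases follow by shifting the indices.

Apply Lemma 2.1 with the weights $c_{ij}-\theta/3$ for $i\ne j$ and $0$ for $i=j$. We obtain numbers $\phi_i$ with $\phi_i-\phi_j\le c_{ij}-\theta/3$ for $i\ne j$. The value of $e^{\phi_i}\ell_i$ at $e^{-\phi_j}x_j$ is then $1$ for $i=j$ and at most $e^{-\theta/3}$ otherwise. If $\tau=\infty$, then $\theta$ can be arbitrarily large, and so $\rho\ge3$.

"(iv) $\Rightarrow$ (i)" Put $\phi(x)=\frac12(F(x,o)-F(o,x))$ for $x\in K$. The definition of $\tau$, applied to the triangle with vertices $x,y,o$, gives

$$\Big|F(x,y)-\phi(x)+\phi(y)-\tfrac12H(x,y)\Big|\le\frac\tau2. \tag{9}$$

If $w$ is $1$-Lipschitz, both $\phi+w/2$ and $\phi-w/2$ therefore satisfy the hypothesis of Lemma 2.2 with $C=\tau/2$. By Lemmas 2.2 and 2.4(a), there are positive concave $u,g$ such that $\log u-\phi-w/2$ and $\log g-\phi+w/2$ take their values in $[-\tau/2,\log\nu]$. Hence $|w-\log(u/g)|\le\tau/2+\log\nu$. This also proves the last assertion of the theorem.

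"(iv) $\Rightarrow$ (v)" Since $\phi(tx)=\phi(x)+\log t$, we may represent each point of $\Omega$ by the point of its ray where $\phi=0$. For these representatives, (9) reads $|2F-H|\le\tau$.

Let $s$ represent a point of the segment between $x$ and $y$, so that $s=ax+by$ with $a,b\ge0$. From $ax\preceq s$ and $by\preceq s$ we get $a\le1/M(x,s)$ and $b\le1/M(y,s)$. Since $M(\cdot,z)$ is sublinear,

$$M(s,z)\le2\max\left\{\frac{M(x,z)}{M(x,s)},\frac{M(y,z)}{M(y,s)}\right\}.$$

With $C=3\tau+2\log2$ it follows that, for every $z$,

$$H(s,z)\le\max\{H(x,z)-H(x,s),\ H(y,z)-H(y,s)\}+C. \tag{10}$$

Now fix $x,y,z,z'$. The first term of the maximum in (10) is at least the second when $s=x$, and at most the second when $s=y$. Choose $s$ so that they are equal. Apply (10) also to $z'$. After exchanging $x$ and $y$ if necessary, we have

$$H(s,z')\le H(x,z')-H(x,s)+C,\qquad H(s,z)\le H(y,z)-H(y,s)+C.$$

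Adding these inequalities and using $H(x,s)+H(s,y)=H(x,y)$ and the triangle inequality gives (8) with $\delta=2C$.

"(v) $\Rightarrow$ (iii)" Suppose that $\rho\ge3$. Apply Lemma 4.3 with $\eta=1$ to the points $0$, $T(e_1-e_2)$, $Te_1$, $-Te_2$, and call their images $x,y,z,z'$. The left side of (8) is at least $3T-4$, and the right side is at most $2T+\delta$. This is impossible for large $T$. $\square$

## 6 Some special cases

Let $c(\Omega)$ be the infimum of all $c$ such that every function satisfying the cycle condition on $\Omega$ is within a factor $c$ of a quotient. Let $L(\Omega)$ be the supremum of the admissible numbers. We have proved that

$$\rho\le c(\Omega)\le\nu,\qquad\frac2\nu\le L(\Omega)\le\frac2\rho. \tag{11}$$

**Theorem 6.1** The following values hold, and all of them are attained.

(a) If $\Omega$ is the interior of a polytope, then $c(\Omega)=n+1$ and $L(\Omega)=2/(n+1)$.

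(b) If $\Omega$ is an open ellipsoid, then $c(\Omega)=2$ and $L(\Omega)=1$.

(c) If $\Omega$ is the set of positive definite real symmetric $k\times k$ matrices of trace one, $k\ge2$, then $c(\Omega)=k$ and $L(\Omega)=2/k$.

**Proof.** In each case it suffices to exhibit a central function with $\nu\le\rho$. The values then follow from (11), and they are attained by Theorems 4.1 and 5.2(a).

(a) Take a complete flag of faces $\emptyset=\Pi_0\subset\Pi_1\subset\dots\subset\Pi_{n+1}=\overline\Omega$ and points $y_j\in\Pi_j\setminus\Pi_{j-1}$. Choose $\ell_i\in K^*$ with $\ell_i(y_i)=1$ whose zero set in $\overline\Omega$ is $\Pi_{i-1}$. Then $\ell_i(y_j)=0$ for $j<i$. Replacing $y_j$ by $t^jy_j$ and $\ell_i$ by $t^{-i}\ell_i$, with $t>0$ small, makes the entries with $j>i$ arbitrarily small. Thus $\rho=n+1$, and Lemma 2.3 applies.

(b) We may assume $K=\{(x,t):\|x\|<t\}$. Let $V=(t^2-\|x\|^2)^{1/2}$. At $s=(0,1)$ we have $2\beta_s(x,t)=2t\ge t+\|x\|=M((x,t),s)$ on $\overline K$. Lorentz transformations and dilations carry this inequality to every $s\in K$. So $V$ is central with parameter $2\le\rho$.

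(c) Identify $K$ with the cone of positive definite matrices and let $V=\det^{1/k}$. For positive semidefinite $x$,

$$k\beta_s(x)=\operatorname{tr}(s^{-1/2}xs^{-1/2})\ge\lambda_{\max}(s^{-1/2}xs^{-1/2})=M(x,s).$$

The matrices $y_j=e_je_j^T$ and the functionals $\ell_i(x)=x_{ii}$ show that $\rho\ge k$. $\square$

Theorems 5.2 and 5.3 also determine the admissible numbers for every planar set.

**Corollary 6.2** Let $n=2$. The set of admissible numbers is $[0,1]$ if $(\Omega,H)$ is Gromov hyperbolic, and $[0,2/3]$ otherwise.

**Remark** In every dimension, $(\Omega,H)$ is Gromov hyperbolic if $\partial\Omega$ is of class $C^2$ with positive curvature [9] or is real analytic [1]. For such sets, a function $\psi>0$ is within some constant factor of a quotient if and only if $\log\psi$ is at bounded distance from a $1$-Lipschitz function. By Theorem 6.1(a), this equivalence fails for every polytope of dimension at least two.

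## 7 Conclusions

On a bounded open convex set, a negative convex-concave ratio is subject to a metric restriction that general DC functions do not share. The variation of the logarithm of its absolute value along a closed polygon is at most twice the Funk length. Up to a factor $n+1$, which is optimal for polytopes, this is the only restriction. If an arbitrary constant factor is allowed, it suffices to test pairs of points exactly when the Hilbert geometry is Gromov hyperbolic.

We have not treated the region where the objective is positive. For general $\Omega$ we have only the bounds (11) on $c(\Omega)$. We also do not know whether $L(\Omega)=2/\rho$ for all non-hyperbolic sets of dimension at least three.
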